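\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Existence of Markov equilibrium control with degenerate noise:\\ a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
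\maketitle

\begin{abstract}
Bayraktar and Han (2023) proved that finite-horizon time-inconsistent control problems have nonrandomized Markov equilibria when the transition kernels are setwise continuous in the control. This rules out noise that can vanish, as it does when an investor holds no risky asset. We show that it suffices to have continuity for each bounded Borel test function outside a null set that may depend on the function. With compact control sets, this condition is also necessary. The objectives are general lower semicontinuous (l.s.c.) functionals of the path law. The equilibrium is exact on a set of full measure that no deviation can leave, and the exceptional set cannot be removed in general. For objectives satisfying a Jensen inequality, including constrained mean-variance selection, we obtain an equilibrium at every state.
\end{abstract}

\section{Introduction}
This note concerns the existence of equilibria in the time-inconsistent control problems of \citet{BM14}. When the objective depends on the current date or state, or is nonlinear in the law of the future, an agent may wish to abandon the plan she made earlier. Following \citet{Strotz55}, the planners at different dates are treated as different players. A policy is an equilibrium if each planner's control is optimal given the rules used by her successors.

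An equilibrium has to be constructed backward in time. The obstacle is that a successor's rule jumps where she is indifferent between two controls. Her predecessors need not be indifferent, so their objectives may have no minimizer. \citet[Theorem 3.6]{BH23} overcame this by letting the noise smooth out the jumps. They assume that
\begin{equation}\label{eq:PV}
u\longmapsto \int V(z)\,P_t(dz|x,u)
\end{equation}
is continuous for every state $x$ and every bounded Borel function $V$. They also require nonnegative costs, an inf-compact running cost, and a nondecreasing nonlinear term. The continuity assumption fails for the wealth equation $x_{t+1}=Rx_t+u_tZ_t$ at $u_t=0$. For this reason their Lemma 3.7 and Proposition 4.2 keep the volatility and the risky position away from zero, and their mean-variance example is solved by explicit calculation.

Our starting point is that the order of the quantifiers can be changed. In the wealth equation with returns that have densities, every state $x$ admits a function $V$ for which \eqref{eq:PV} is discontinuous. For a fixed $V$, however, \eqref{eq:PV} is continuous at almost every $x$, by the Lebesgue differentiation theorem. The induction can be arranged to use only countably many test functions, so this weaker property is enough. We prove the following.
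\begin{enumerate}[label={(\arabic*)}]
\item Under the weaker property, a nonrandomized Borel Markov policy is an exact equilibrium on a set of full measure that no deviation can leave (Theorem \ref{thm:exist}). The objective is a general l.s.c.\ functional of the path law, and no monotonicity or running cost is needed. When the reference measures are counting measures, the result contains \citet[Theorem 3.6]{BH23}.
\item With compact control sets, the property is necessary for existence across all such objectives (Theorem \ref{thm:nec}). It remains necessary for continuous costs if the later dynamics may vary (Proposition \ref{prop:cont}).
\item For scalar systems, the lower bound on volatility can be replaced by a locally bounded Sharpe ratio together with nonsingular riskless moves. The order of this bound is sharp (Lemma \ref{lem:deg}). The theorem also covers some kernels whose transition laws are mutually singular.
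\item The exceptional set cannot be removed, even for the wealth equation with bounded continuous costs and randomized policies (Proposition \ref{prop:counter}). For objectives that satisfy a Jensen inequality, a different argument gives an equilibrium at every state, with no restriction on how the volatility vanishes (Theorem \ref{thm:every}).
\end{enumerate}
In particular, in markets whose returns have densities, we obtain equilibria under general closed portfolio constraints for mean-variance and prospect theory preferences.

In the literature, other general existence results for Markov equilibria use transition densities or discrete states. \citet{JN21} treat quasi-hyperbolic discounting on Borel spaces. \citet{BHWZ23} and \citet{CW26} construct relaxed equilibria on finite and countable spaces, and the latter also review recent work on relaxed equilibria for games with uncountable state spaces. These papers have an infinite horizon, which we do not consider. For strategies that depend on the whole history, weak continuity suffices in continuous games with public randomization or atomless transitions \citep{HRR95,HS20,BD21}. Nonexistence caused by conflicts over tie-breaking goes back to \citet{PY73} for Markov policies, and \citet{LM03} gave an example with moves of Nature. Our counterexamples use the same mechanism. Equilibria of specific discrete-time mean-variance models are studied in \citet{BWYY14} and \citet{NLZK18}. We are not aware of an earlier characterization of the kernels that guarantee existence.

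Section \ref{sec:form} sets up the model. Section \ref{sec:exist} contains the existence and necessity theorems, and Section \ref{sec:example} gives applications and the counterexample. Lemma \ref{lem:deg} is proved in the Appendix.

\section{Problem formulation}\label{sec:form}
By a Borel space we mean a Borel subset of a Polish space. For such a space $\Omega$, the set $\cP(\Omega)$ of probability measures with the weak topology is again a Borel space. Measures converge \emph{setwise} if their integrals of every bounded Borel function converge. The model consists of the following data.
\begin{enumerate}[label={(\arabic*)}]
\item A finite horizon $T$, and nonempty Borel spaces $\cX_1,\dots,\cX_T$ of states and $\cA_1,\dots,\cA_{T-1}$ of controls.
\item Nonempty $\sigma$-compact control sets $U_t(x)\subseteq\cA_t$ whose graph $\Gamma_t=\{(x,u):u\in U_t(x)\}$ is Borel.
\item Borel transition kernels $P_t(dz|x,u)$ on $\cX_{t+1}$ given $\Gamma_t$.
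\item Borel objectives $\Phi_t:\Gamma_t\times\cP(\Omega_{t+1})\to(-\infty,\infty]$, where $\Omega_T=\cX_T$ and $\Omega_t=\Gamma_t\times\Omega_{t+1}$.
\end{enumerate}

Unless stated otherwise, a policy is nonrandomized and Markov. It is thus a sequence $\pi=(u_1,\dots,u_{T-1})$ of Borel functions with $u_t(x)\in U_t(x)$. Let $\Lambda^\pi_t(x)\in\cP(\Omega_t)$ be the law of $(x_t,u_t,\dots,x_T)$ under $\pi$ when $x_t=x$. Define
\begin{equation}\label{eq:L}
Q^\pi_t(x,u):=\int\Lambda^\pi_{t+1}(z)\,P_t(dz|x,u),\qquad
\cL^\pi_t(x,u):=\Phi_t\big(x,u,Q^\pi_t(x,u)\big).
\end{equation}
These maps are Borel \citep[Propositions 7.26 and 7.29]{BS78}, and they involve only $u_{t+1},\dots,u_{T-1}$. The cost of $\pi$ for the planner at time $t$ is $J_t(x;\pi):=\cL^\pi_t(x,u_t(x))$. The objective of \citet{BM14} and \citet{BH23} is the special case
\begin{equation}\label{eq:BM}
\begin{aligned}
\Phi_t(y,u,Q)={}&C_t(t,y,y,u)+\int\Big[\sum_{k=t+1}^{T-1}C_k(t,y,x_k,u_k)+F(t,y,x_T)\Big]dQ\\
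&+G\Big(t,y,\int H(x_T)\,dQ\Big).
\end{aligned}
\end{equation}

A family $S=(S_t)$ of Borel sets $S_t\subseteq\cX_t$, with $S_T=\cX_T$, is \emph{invariant} if $P_t(S_{t+1}|x,u)=1$ for all $x\in S_t$ and all $u\in U_t(x)$. A policy $\pi$ is an \emph{equilibrium on} an invariant family $S$ if
\begin{equation}\label{eq:eq}
J_t(x;\pi)=\inf_{u\in U_t(x)}\cL^\pi_t(x,u),\qquad x\in S_t,\quad t<T.
\end{equation}
Invariance covers all controls, including deviations. Hence \eqref{eq:eq} says that $\pi$ is a subgame perfect equilibrium, in the sense of \citet[Definition 2.5]{BM14}, of the model with state spaces $S_t$.

To measure the size of $S$, fix reference measures $m=(m_1,\dots,m_T)$. Each $m_t$ is either a $\sigma$-finite measure or the counting measure on $\cX_t$. We write ``a.e.'' for ``outside a Borel null set''. We call $m$ \emph{compatible} if, for every $t<T$ and every Borel set $N$ with $m_{t+1}(N)=0$,
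\begin{equation}\label{eq:comp}
\sup_{u\in U_t(x)}P_t(N|x,u)=0\quad\text{for $m_t$-a.e. }x.
\end{equation}
An \emph{$m$-equilibrium} is an equilibrium on an invariant family with $m_t(\cX_t\setminus S_t)=0$ for all $t$. Counting measures are always compatible, and for them an $m$-equilibrium is an equilibrium at every state.

\section{Existence}\label{sec:exist}
We first record two selection theorems. Part (1) is due to Arsenin and Kunugui \citep[Theorem 18.18]{Kechris95}. Part (2) is from \citet[Theorem 4.1 and Corollary 4.3]{Rieder78}, in the form of \citet[Lemma 3.1]{BH23}.
\begin{lemma}\label{lem:select}
Let $\cX$ and $\cY$ be Borel spaces, and let $D\subseteq\cX\times\cY$ be Borel with $\sigma$-compact sections $D_x$.
\begin{enumerate}[label={(\arabic*)}]
\item The projection of $D$ on $\cX$ is Borel, and there is a Borel function $g$ on it with $g(x)\in D_x$.
\item If $f:D\to\R$ is Borel and all sets $\{y\in D_x:f(x,y)\le r\}$ are compact, then $g$ can be chosen so that $g(x)$ minimizes $f(x,\cdot)$.
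\end{enumerate}
\end{lemma}
Policies exist by part (1). We will use the following consequence. Suppose $f:\Gamma_t\to(-\infty,\infty]$ is Borel, and the sets $\{u\in U_t(x):f(x,u)\le r\}$, $r\in\R$, are compact for all $x$ in a Borel set $S_t$. Then some Borel selector of $U_t$ minimizes $f(x,\cdot)$ for all $x\in S_t$. Indeed, apply part (2) to $D=\{(x,u):x\in S_t,\ f(x,u)<\infty\}$, and use any Borel selector outside the projection of $D$.

\begin{assumption}\label{assum}
For every $t<T$:
\begin{enumerate}[label={(\arabic*)}]
\item There is a family $\cD_t$ of bounded Borel functions on $\Omega_{t+1}$, countable unless $m_t$ is the counting measure, such that for every $x$,
\[
\Phi_t(x,u,Q)\le\liminf_n\Phi_t(x,u_n,Q_n)
\]
whenever $u_n\to u$ in $U_t(x)$ and $\int\varphi\,dQ_n\to\int\varphi\,dQ$ for all $\varphi\in\cD_t$.
\item For every policy $\pi$, state $x$, and $r\in\R$, the set $\{u\in U_t(x):\cL^\pi_t(x,u)\le r\}$ lies in a compact subset of $U_t(x)$.
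\item For every bounded Borel function $V$ on $\cX_{t+1}$, the map \eqref{eq:PV} is continuous on $U_t(x)$ for $m_t$-a.e.\ $x$. The null set may depend on $V$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:scope}
\begin{enumerate}[label={(\alph*)}]
\item Condition (1) holds if $\Phi_t(x,\cdot,\cdot)$ is l.s.c.\ for the weak topology, since weak convergence is determined by countably many bounded continuous functions. Condition (2) is automatic for compact control sets.
\item Consider \eqref{eq:BM} under the cost hypotheses of \citet[Assumption 3.3 (1)--(3)]{BH23}. The functions $C_k,F,G,H$ are then real-valued and nonnegative, $C_t(t,y,y,\cdot)$ has compact level sets, and $G(t,y,\cdot)$ is l.s.c.\ and nondecreasing. Extend $G$ to $+\infty$ by its limit. The control sets are $\sigma$-compact, and (2) holds. By truncation and monotone convergence, (1) holds for counting measures, with $\cD_t$ the family of all bounded Borel functions. For counting measures, (3) is their Assumption 3.3 (4). Their theorem is therefore a special case of Theorem \ref{thm:exist}.
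\item In (b), a countable $\cD_t$ suffices if $F$ and $C_k$, $k>t$, are continuous in $y$. They may be merely Borel in the other variables. For $O$ in a countable base of $\cX_t$, let $F_O=\inf_{y\in O}F(t,y,\cdot)$. This is Borel, being an infimum over a countable dense subset of $O$. By monotone convergence,
\[
\int F(t,y,\cdot)\,dQ=\sup_{O\ni y,\ n\ge1}\int (F_O\wedge n)\,dQ.
\]
Let $\cD_t$ consist of the functions $F_O\wedge n$, their analogues for $C_k$, and $H\wedge n$.
\item Countability cannot be dropped for $\sigma$-finite $m_t$. Let $T=2$ and $x_2=x_1+uW$, with $u\in[0,1]$ and $W$ standard normal. Condition (3) holds for Lebesgue measure by Lemma \ref{lem:deg} below. The objective $u+\Prob(x_2=x_1)$ has no minimizer at any state.
\end{enumerate}
\end{remark}

The next proof follows the backward induction of \citet{BH23} and constructs the invariant family along with the policy.
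\begin{theorem}\label{thm:exist}
If $m$ is compatible and Assumption \ref{assum} holds, then there is a nonrandomized Borel Markov $m$-equilibrium.
\end{theorem}
\begin{proof}
Start with $S_T=\cX_T$. Suppose that $u^*_{t+1},\dots,u^*_{T-1}$ and Borel sets $S_{t+1},\dots,S_T$ with null complements have been constructed. Let $\pi$ be any policy that ends with these rules. For $\varphi\in\cD_t$, the function $V_\varphi(z)=\int\varphi\,d\Lambda^\pi_{t+1}(z)$ is bounded and Borel, and
\begin{equation}\label{eq:tower}
\int\varphi\,dQ^\pi_t(x,u)=\int V_\varphi(z)\,P_t(dz|x,u).
\end{equation}
By Assumption \ref{assum} (3), this is continuous in $u$ for $x$ outside a Borel null set $N_\varphi$. The union of the sets $N_\varphi$ is Borel and null, because either $\cD_t$ is countable or all of them are empty. By compatibility, there is a Borel null set $N$ outside which $P_t(S_{t+1}|x,u)=1$ for all $u$. Put
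\[
S_t=\cX_t\setminus\Big(N\cup\bigcup_{\varphi\in\cD_t}N_\varphi\Big).
\]
For $x\in S_t$, Assumption \ref{assum} (1) shows that $\cL^\pi_t(x,\cdot)$ is l.s.c. Its level sets are closed, hence compact by Assumption \ref{assum} (2). Lemma \ref{lem:select} gives a Borel selector $u^*_t$ that minimizes it for all $x\in S_t$. This choice does not affect the objectives at later times, so the induction continues down to $t=1$.
\end{proof}

\begin{remark}
Every initial law $m_1$ generates reference measures for which compatibility follows from Assumption \ref{assum} (3). Apply Lemma \ref{lem:select} (1) to $\Gamma_t\cap(\cX_t\times O)$, with $O$ in a countable base of $\cA_t$, and extend by a fixed selector. This gives Borel selectors $g_{t,k}$, $k\ge1$, whose values are dense in each $U_t(x)$. Set
\[
m_{t+1}=\sum_k2^{-k}\int P_t(\cdot|x,g_{t,k}(x))\,m_t(dx).
\]
If $m_{t+1}(N)=0$, then for a.e.\ $x$ the function $P_t(N|x,\cdot)$ vanishes on a dense set and is continuous. This proves \eqref{eq:comp}.
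\end{remark}

We turn to the converse. The next lemma converts a failure of Assumption \ref{assum} (3) into a failure of attainment on a set of positive measure.
\begin{lemma}\label{lem:fail}
Suppose Assumption \ref{assum} (3) fails at time $t$. Then there are a nonempty closed set $K\subseteq\cX_{t+1}$, a bounded continuous function $c\ge0$ on $\cX_t\times\cA_t$, and a compact set $E$ with $m_t(E)>0$, such that
\begin{equation}\label{eq:nomin}
u\longmapsto c(x,u)+P_t(K|x,u)
\end{equation}
has no minimizer on $U_t(x)$ for any $x\in E$.
\end{lemma}
\begin{proof}
Let $d\le1$ be a metric for $\cA_t$. For a Borel function $f:\Gamma_t\to[0,1]$, write
\[
f_r(x,u)=\inf\{f(x,v):v\in U_t(x),\ d(u,v)<r\},\qquad f_*=\sup_{r>0}f_r.
\]
The sets $\{f_r<q\}$ are projections of Borel sets, so they are analytic. Taking countable unions and intersections shows that $\{f_*<q\}$ and $\{f_*<f\}$ are analytic.

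Simple functions are uniformly dense in the bounded Borel functions, so condition (3) fails for some indicator $\id_B$. Where $P_t(B|x,\cdot)$ is discontinuous, either it or $P_t(B^c|x,\cdot)$ is not l.s.c. Replacing $B$ by $B^c$ if necessary and setting $f=P_t(B|\cdot,\cdot)$, we may assume that the projection of $\{f_*<f\}$ on $\cX_t$ is not null. The Jankov--von Neumann theorem \citep[Proposition 7.49]{BS78} gives a universally measurable function $a$ on this projection with $f_*(x,a(x))<f(x,a(x))$. By Lusin's theorem, $a$ is continuous on a compact set $E$ with $0<m_t(E)<\infty$. For the counting measure, take a single point for $E$.

The finite measure $\int_EP_t(\cdot|x,a(x))\,m_t(dx)$ is inner regular. Hence there is a closed set $K\subseteq B$ with
\[
\int_EP_t(B\setminus K|x,a(x))\,m_t(dx)<\int_E(f-f_*)(x,a(x))\,m_t(dx).
\]
Replace $E$ by a compact subset of positive measure on which the first integrand is smaller than the second. For $g=P_t(K|\cdot,\cdot)\le f$ we then have
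\begin{equation}\label{eq:gap}
\ell(x):=g_*(x,a(x))\le f_*(x,a(x))<g(x,a(x)),\qquad x\in E.
\end{equation}
In particular, $K$ is nonempty. By Egorov's theorem, after shrinking $E$ once more, the nondecreasing function
\[
\omega_0(r)=\sup_{x\in E}\big[\ell(x)-g_r(x,a(x))\big]\in[0,1]
\]
tends to zero as $r\downarrow0$. Let $\omega(0)=0$ and $\omega(r)=r+r^{-1}\int_{2r}^{3r}\omega_0(s)\,ds$. Then $\omega$ is continuous and $\omega(r)>\omega_0(2r)$ for $r>0$. Define $c(x,u)=\omega(d(u,a(x)))$ on $E\times\cA_t$, and extend it by Tietze's theorem.

Fix $x\in E$. If $r=d(u,a(x))>0$, then
\[
c(x,u)+g(x,u)\ge\omega(r)+g_{2r}(x,a(x))\ge\omega(r)+\ell(x)-\omega_0(2r)>\ell(x).
\]
At $u=a(x)$, the sum exceeds $\ell(x)$ by \eqref{eq:gap}. On the other hand, there are $u_n\to a(x)$ with $g(x,u_n)\to\ell(x)$, and $c(x,u_n)\to0$. Thus the infimum of \eqref{eq:nomin} equals $\ell(x)$ and is not attained.
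\end{proof}

\begin{theorem}\label{thm:nec}
Let all control sets be compact. If Assumption \ref{assum} (3) fails, then some objective of the form \eqref{eq:BM}, with bounded nonnegative costs and $G=0$, satisfies Assumption \ref{assum} (1) and (2) and has no $m$-equilibrium.

Consequently, for compatible $m$, Assumption \ref{assum} (3) holds if and only if every objective satisfying Assumption \ref{assum} (1) has an $m$-equilibrium.
\end{theorem}
\begin{proof}
Take $t,K,c,E$ from Lemma \ref{lem:fail}. Let $\Phi_t(x,u,Q)=c(x,u)+Q(x_{t+1}\in K)$, and let $\Phi_s=0$ for $s\ne t$. This has the form \eqref{eq:BM}. Condition (1) holds with $\cD_t=\{\id_K(x_{t+1})\}$, and (2) holds by compactness. For every policy, \eqref{eq:eq} fails throughout $E$. The last assertion now follows from Theorem \ref{thm:exist}.
\end{proof}

The cost $\id_K$ is Borel, as the framework of \citet{BH23} permits. Time inconsistency can also produce it from continuous data.
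\begin{proposition}\label{prop:cont}
In the setting of Lemma \ref{lem:fail}, the model after the transition $P_t$ can be replaced by two decision dates with compact control sets and weakly continuous kernels, and all planners can be given bounded continuous costs, so that the following holds. The two new dates by themselves have an equilibrium at every state, but the whole model has no equilibrium on an invariant family with $S_t\cap E\ne\emptyset$.
\end{proposition}
\begin{proof}
Let $\delta(z)=\min\{1,\operatorname{dist}(z,K)\}$. In state $z$, planner $t+1$ chooses $w\in[0,1]$. The next state $s$ equals $w$ or $-\delta(z)$, each with probability $1/2$. Planner $t+2$ then chooses $v\in\{0,1\}$, and the terminal state is constant. Planners $t$, $t+1$, and $t+2$ minimize the expectations of
\[
c(x,u)+2v,\qquad w+2(1-v),\qquad 1-sv,
\]
respectively. Earlier planners have zero cost. The rules $w=0$ and $v(s)=\id_{\{s\ge0\}}$ form an equilibrium for the last two dates.

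Consider an equilibrium on an invariant family with some $x\in S_t\cap E$. By invariance, $[0,1]\subseteq S_{t+2}$. On $S_{t+2}$ we have $v(s)=1$ for $s>0$ and $v(s)=0$ for $s<0$. Up to a term free of $w$, planner $t+1$ pays $w+1-v(w)$. This has a minimizer only if $v(0)=1$. Hence $\E[2v\,|\,z]=1+\id_K(z)$ on $S_{t+1}$. The objective of planner $t$ is then \eqref{eq:nomin} plus one, which has no minimizer.
\end{proof}

We next give conditions under which no exceptional set is needed. The main one is \eqref{eq:jensen}. It says that a planner agrees with her successor when the next state is certain, and otherwise adds a nonnegative premium.
\begin{assumption}\label{assum2}
For every $t<T$:
\begin{enumerate}[label={(\arabic*)}]
\item $P_t$ is weakly continuous on $\Gamma_t$. It is setwise continuous at every point of $\Gamma_t$ where it is not a Dirac mass.
\item $\Phi_t(x,u,Q)\le\liminf_n\Phi_t(x_n,u_n,Q_n)$ whenever $(x_n,u_n)\to(x,u)$ in $\Gamma_t$ and $Q_n\to Q$ setwise.
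\item If $\pi$ is a policy, $x_n\to x$, $u_n\in U_t(x_n)$, and $\sup_n\cL^\pi_t(x_n,u_n)<\infty$, then $(u_n)$ has a cluster point in $U_t(x)$.
\end{enumerate}
Moreover, there are l.s.c.\ functions $c_t:\Gamma_t\to\R$ and $J_T:\cX_T\to\R$, and continuous functions $b_t:\cX_t\to[0,\infty)$, such that the following holds for every policy $\pi$, with $J_T(\cdot;\pi):=J_T$.
\begin{enumerate}[label={(\arabic*)},start=4]
\item $J_t(\cdot;\pi)\ge-b_t$ for $t\le T$, and $\int b_{t+1}(z)P_t(dz|\cdot,\cdot)$ is finite and continuous on $\Gamma_t$ for $t<T$.
\item For $t<T$ and $(x,u)\in\Gamma_t$,
\begin{equation}\label{eq:jensen}
\cL^\pi_t(x,u)\ge c_t(x,u)+\int J_{t+1}(z;\pi)\,P_t(dz|x,u),
\end{equation}
with equality when $P_t(\cdot|x,u)$ is a Dirac mass.
\end{enumerate}
\end{assumption}
Condition (3) is the compactness requirement in the $\mathbb K$-inf-compactness of \citet{FKZ13}. Consider \eqref{eq:BM} with integrable costs that do not depend on their first two arguments. If $G$ is concave, Jensen's inequality gives \eqref{eq:jensen} with $c_t=C_t$ and $J_T=F+G\circ H$. This includes $G(h)=-h^2$, which is not monotone.

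\begin{theorem}\label{thm:every}
Under Assumption \ref{assum2}, there is a nonrandomized Borel Markov policy $\pi^*$ that is an equilibrium at every state. The value functions $J_t(\cdot;\pi^*)$ are l.s.c.
\end{theorem}
\begin{proof}
Suppose the rules after time $t$ have been constructed. Let $\pi$ end with these rules, and suppose that $V_{t+1}=J_{t+1}(\cdot;\pi)$ is l.s.c. This is true for $t=T-1$. Denote the right side of \eqref{eq:jensen} by $M(x,u)$. The function $V_{t+1}+b_{t+1}$ is nonnegative and l.s.c., so its integral against the weakly continuous kernel $P_t$ is l.s.c. By (4), $M$ is l.s.c.\ on $\Gamma_t$.

We claim that $\cL^\pi_t$ is l.s.c.\ on $\Gamma_t$. Let $(x_n,u_n)\to(x,u)$. If $P_t(\cdot|x,u)$ is a Dirac mass, then (5) gives
\[
\liminf_n\cL^\pi_t(x_n,u_n)\ge\liminf_nM(x_n,u_n)\ge M(x,u)=\cL^\pi_t(x,u).
\]
Otherwise $P_t(\cdot|x_n,u_n)\to P_t(\cdot|x,u)$ setwise. Identity \eqref{eq:tower} holds for every bounded Borel $\varphi$, so $Q^\pi_t(x_n,u_n)\to Q^\pi_t(x,u)$ setwise. The claim then follows from (2).

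By the claim and (3) with $x_n=x$, the level sets of $\cL^\pi_t(x,\cdot)$ are compact for every $x$. Lemma \ref{lem:select} gives a Borel minimizer $u^*_t$. Put $V_t(x)=\cL^\pi_t(x,u^*_t(x))$. Suppose $x_n\to x$ and $V_t(x_n)\le r$. By (3), a subsequence of $u^*_t(x_n)$ converges to some $u\in U_t(x)$, and then $V_t(x)\le\cL^\pi_t(x,u)\le r$. Hence $V_t$ is l.s.c., which completes the induction.
\end{proof}

It remains to verify the conditions on the kernels. The first criterion says that the controller cannot steer into sets of small measure from a large set of states. Its proof is the usual passage from a maximal inequality to almost everywhere convergence.
\begin{lemma}\label{lem:max}
Fix $t$. Suppose $m_{t+1}$ is $\sigma$-finite, each $U_t(x)$ is compact, and $P_t(\cdot|x,u)$ is weakly continuous in $u$. Then \eqref{eq:comp} and Assumption \ref{assum} (3) both hold at time $t$ if and only if
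\begin{equation}\label{eq:max}
\lim_n\sup_{u\in U_t(x)}P_t(B_n|x,u)=0\quad\text{for $m_t$-a.e. }x
\end{equation}
for every decreasing sequence of Borel sets $B_n$ with $m_{t+1}(\bigcap_nB_n)=0$.
\end{lemma}
\begin{proof}
Under the two conditions, for a.e.\ $x$ the functions $P_t(B_n|x,\cdot)$ are continuous and decrease to zero. Dini's theorem gives \eqref{eq:max}.

Conversely, constant sequences in \eqref{eq:max} give \eqref{eq:comp}. Let $V$ be Borel with $|V|\le1$, and let $m'$ be a finite measure equivalent to $m_{t+1}$. By the theorems of Lusin and Tietze, there are continuous functions $V_n$ with $|V_n|\le1$ and $m'(V_n\ne V)\le2^{-n}$. The sets $B_n=\bigcup_{k\ge n}\{V_k\ne V\}$ decrease to a null set, and
\[
\sup_u\Big|\int(V-V_n)(z)\,P_t(dz|x,u)\Big|\le2\sup_uP_t(B_n|x,u).
\]
For a.e.\ $x$, the map \eqref{eq:PV} is thus a uniform limit of continuous functions.
\end{proof}

The second criterion treats the systems of \citet[Lemma 3.7]{BH23} without their assumption $\sigma\ge\underline\sigma>0$. The proof is in the Appendix.
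\begin{lemma}\label{lem:deg}
Let $\cX_t=\R$, let each $m_t$ be Lebesgue measure, and let
\[
x_{t+1}=\mu_t(x_t,u_t)+\sigma_t(x_t,u_t)W_t.
\]
Suppose the $W_t$ are independent and have densities, and $\mu_t,\sigma_t$ are Borel and continuous in $u$. Call $a\in U_t(x)$ \emph{riskless} if $\sigma_t(x,a)=0$. Fix $t$ and omit it from $\mu$ and $\sigma$.
\begin{enumerate}[label={(\arabic*)}]
\item Both \eqref{eq:comp} and Assumption \ref{assum} (3) hold at time $t$ under the following two conditions.
\begin{enumerate}[label={(\alph*)}]
\item For each null set $N$ and a.e.\ $x$, no riskless $a$ has $\mu(x,a)\in N$.
\item For a.e.\ $x$ and each riskless $a$, there is $\kappa=\kappa(x,a)<\infty$ such that
\[
|\mu(x,u)-\mu(x,a)|\le\kappa\,|\sigma(x,u)|\quad\text{for all $u\in U_t(x)$ near $a$.}
\]
\end{enumerate}
\item Let $E$ be a Borel set of positive measure. Suppose there are curves $\zeta(x,s)\in U_t(x)$, $x\in E$, $s\in[0,1]$, which are jointly Borel and continuous in $s$, with $\zeta(x,0)$ riskless. Put $\Delta(x,s)=\mu(x,\zeta(x,s))-\mu(x,\zeta(x,0))$. If $\Delta(x,s)\ne0$ for $s>0$ and
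\[
\lim_{s\downarrow0}\frac{\sigma(x,\zeta(x,s))}{\Delta(x,s)}=0,\qquad x\in E,
\]
then Assumption \ref{assum} (3) fails.
\item If $\mu$ and $\sigma$ are continuous on $\Gamma_t$, then Assumption \ref{assum2} (1) holds at time $t$.
\end{enumerate}
\end{lemma}

\begin{remark}
Condition (b) bounds the Sharpe ratio of small risks. Consider
\[
x_{t+1}=x_t+u_t+u_t^\alpha W_t,\qquad u_t\in[0,1],\quad\alpha>0.
\]
By Lemma \ref{lem:deg} and Theorem \ref{thm:nec}, every objective satisfying Assumption \ref{assum} (1) has an $m$-equilibrium if and only if $\alpha\le1$. Parts (1) and (2) adapt Fatou's theorem on nontangential limits and the counterexample of \citet{Littlewood27} for tangential curves. They do not decide the case of unbounded but oscillating Sharpe ratios, which corresponds to the approach regions of \citet{NS84}.
\end{remark}

\section{Examples}\label{sec:example}
In this section, all reference measures are Lebesgue measures.

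\subsection{Portfolio selection with general preferences}\label{sec:port}
Consider a market with $n$ risky assets and the wealth process
\begin{equation}\label{eq:wealth}
x_{t+1}=Rx_t+u_t\cdot Z_t.
\end{equation}
Here $R\ge1$, and the excess returns $Z_t$ are independent random vectors with densities on $\R^n$. Each $\Gamma_t$ is a closed subset of $\R\times\R^n$ with $0\in U_t(x)$ for all $x$. Convexity is not required. A typical constraint is $U_t(x)=\{u\ge0:\sum_iu^i\le x^+\}$.

The market is \emph{arbitrage-free} if $\Prob(e\cdot Z_t<0)>0$ for all $t$ and all unit vectors $e$. In that case there is $\beta\in(0,1)$ with $\Prob(e\cdot Z_t\le-\beta)\ge\beta$ for all $t$ and $e$. Otherwise, for some $t$, we could find $e_k\to e$ and $\beta_k\to0$ with $\Prob(e_k\cdot Z_t\le-\beta_k)\to0$, and Fatou's lemma would give $\Prob(e\cdot Z_t<0)=0$. This quantitative form of no-arbitrage is standard; see \citet{RS05}.

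Start from $(x,u)$ at time $t$ and continue with any policy. By successive conditioning, with probability at least $p:=\beta^T$ we have $u_k\cdot Z_k\le-\beta|u_k|$ for all $k\ge t$. Therefore
\begin{equation}\label{eq:loss}
\Prob\big(x_T\le R^{T-t}x-\beta|u|\big)\ge p.
\end{equation}

\begin{proposition}\label{prop:port}
Let planner $t$ minimize $\rho_t(x_t,\nu)$, where $\nu$ is the law of $x_T$, and $\rho_t:\R\times\cP(\R)\to(-\infty,\infty]$ is Borel and weakly l.s.c.\ in $\nu$. Suppose either that all $U_t(x)$ are compact, or that the market is arbitrage-free and
\begin{equation}\label{eq:coer}
\lim_{M\to\infty}\sup\big\{\nu((-\infty,-M]):\rho_t(x,\nu)\le r\big\}=0\quad\text{for all }t,x,r,
\end{equation}
where $\sup\emptyset=0$. Then an $m$-equilibrium exists.
\end{proposition}
\begin{proof}
Assumption \ref{assum} (1) holds by Remark \ref{rem:scope} (a). Condition (2) follows from compactness, or from \eqref{eq:loss} and \eqref{eq:coer}, which bound $|u|$ on each level set.

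Suppose $u^i\ne0$. Given the other coordinates of $Z_t$, the coordinate $Z^i_t$ has a density. Fact 1 in the Appendix and dominated convergence show that the law of $a+u\cdot Z_t$ has a density, and that this density is $L^1$-continuous in $(a,u)$ on $\{u\ne0\}$. In particular, a null set $N$ can be reached only when $Rx\in N$. This proves compatibility.

It remains to check \eqref{eq:PV} at $u=0$. Let $u_k=r_ke_k$ with $r_k\to0$ and $|e_k|=1$. Every subsequence has a further subsequence along which $e_k$ converges, so that the densities of $e_k\cdot Z_t$ converge in $L^1$. By Fact 2 in the Appendix, $\E V(Rx+u_k\cdot Z_t)\to V(Rx)$ whenever $Rx$ is a Lebesgue point of $V$. This holds for a.e.\ $x$, and Theorem \ref{thm:exist} applies.
\end{proof}

As an illustration, take the cumulative prospect theory objective \citep{TK92} with a Borel reference point $\theta=\theta_t(x)$:
\[
\rho_t(x,\nu)=\int_0^\infty w_-\big(\nu\{z:v_-((\theta-z)^+)>y\}\big)\,dy-\int_0^\infty w_+\big(\nu\{z:v_+((z-\theta)^+)>y\}\big)\,dy.
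\]
Let $w_\pm$ be increasing homeomorphisms of $[0,1]$. Let $v_\pm$ be continuous, increasing, and concave, with $v_\pm(0)=0$, $v_+$ bounded, and $v_-$ unbounded.

Under weak convergence of $\nu$, both integrands converge for all but countably many $y$. Fatou's lemma for the first term and bounded convergence for the second show that $\rho_t(x,\cdot)$ is l.s.c. For large $M$,
\[
\rho_t(x,\nu)\ge v_-(M+\theta)\,w_-\big(\nu((-\infty,-M])\big)-\sup v_+,
\]
which gives \eqref{eq:coer}. Thus an $m$-equilibrium exists in every arbitrage-free market of the form \eqref{eq:wealth}.

The equilibrium costs are finite on $S$. Indeed, $|v_-(a)-v_-(a')|\le v_-(|a-a'|)$, so the finiteness of $\rho_t(x,\nu)$ does not depend on $\theta$. By choosing $u=0$, each planner can secure the terminal law of her successor at $Rx$, and finiteness follows by backward induction.

\subsection{Constrained mean-variance portfolio selection}
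For $\nu\in\cP(\R)$ with mean $\bar\nu$ and finite standard deviation $s(\nu)$, let $\rho(\nu)=s(\nu)^2-\gamma\bar\nu$, where $\gamma>0$. Set $\rho(\nu)=\infty$ if $\nu$ has no second moment. \citet[Proposition 4.1]{BH23} treat one asset without constraints, where the equilibrium controls are constants and no density is needed. Their calculation does not extend to wealth-dependent constraints.

\begin{proposition}
Suppose the market of Section \ref{sec:port} is arbitrage-free and $\E|Z_t|<\infty$. If every planner minimizes $\rho$ of the law of $x_T$, then there is a nonrandomized Markov equilibrium at every wealth level, and its value functions are finite.
\end{proposition}
\begin{proof}
We verify Assumption \ref{assum2}. Weak continuity of $P_t$ is clear, and setwise continuity on $\{u\ne0\}$ was shown in the proof of Proposition \ref{prop:port}. This gives (1).

If $s(\nu)<\infty$ and $\nu((-\infty,a])\ge q>0$, then $\bar\nu\le a+s(\nu)/\sqrt q$ by Chebyshev's inequality. Hence
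\begin{equation}\label{eq:cheb}
\rho(\nu)\ge s(\nu)^2-\frac{\gamma s(\nu)}{\sqrt q}-\gamma a\ge-\gamma a-\frac{\gamma^2}{4q}.
\end{equation}
Let $\nu_k\to\nu$ weakly with $\rho(\nu_k)\le r$. By tightness, $\nu_k([-a,a])\ge1/2$ for some $a$ and all $k$. The first inequality in \eqref{eq:cheb} bounds $s(\nu_k)$, and $|\bar\nu_k|\le a+\sqrt2\,s(\nu_k)$. The second moments are therefore bounded, so the means converge. Since the second moment is weakly l.s.c., $\rho(\nu)\le r$. This gives (2).

Combining \eqref{eq:loss} and \eqref{eq:cheb}, we obtain for every policy
\[
\cL^\pi_t(x,u)\ge\gamma\beta|u|-\gamma R^{T-t}x-\frac{\gamma^2}{4p}.
\]
Since $\Gamma_t$ is closed, (3) follows. So does (4), with $J_T(x)=-\gamma x$ and $b_t(x)=\gamma R^{T-t}|x|+\gamma^2/(4p)$. The law of total variance gives (5) with $c_t=0$. Theorem \ref{thm:every} yields an equilibrium $\pi^*$. The control $u=0$ shows that $J_t(x;\pi^*)\le J_{t+1}(Rx;\pi^*)$, so the values are finite.
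\end{proof}

\subsection{The exceptional set cannot be removed}
Let $T=5$ and $x_{t+1}=x_t+u_tZ_t$, with $u_t\in[0,1]$ and independent $Z_t$ uniform on $[-1,1]$. Put $g=4(1-u_4)+3u_3-4u_3^2$. Planners $1,2,3,4$ minimize the expectations of
\[
13\sqrt{u_1}-u_3,\qquad 20u_2+g,\qquad g,\qquad -u_4\tanh x_4,
\]
respectively. These costs are bounded and continuous. After adding constants, they satisfy all the cost hypotheses of \citet{BH23}. By Theorem \ref{thm:exist} and Lemma \ref{lem:deg} (1), an $m$-equilibrium exists.

\begin{proposition}\label{prop:counter}
No Markov policy, randomized or not, is an equilibrium on an invariant family with $0\in S_1$.
\end{proposition}
\begin{proof}
Suppose such an equilibrium exists. The costs are expectations, so an optimal randomized control is concentrated on minimizers. By invariance, $0\in S_t$ for all $t$. All states below are taken in $S$, since the other states do not affect any integral.

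\emph{Time 4.} We have $u_4=1$ for $x>0$ and $u_4=0$ for $x<0$.

\emph{Time 3.} Let $v(x)$ be the optimal cost. Unless $x=u=0$, the control $u$ costs
\[
4\,\Prob(x+uZ_3<0)+3u-4u^2.
\]
Here $3u-4u^2\ge-1$, with equality only at $u=1$. In particular, $v\ge-1$.
\begin{itemize}
\item If $-1/4\le x<0$, the probability is at least $(1+|x|)/2$, with equality at $u=1$. Thus $u_3=1$ and $v(x)=1+2|x|$.
\item If $0<x\le1/4$, then $u=0$ costs $0$, each $u\in(0,3/4)$ has positive cost, and each $u\ge3/4$ costs at least $4/3-1$. Thus $u_3=0$ and $v(x)=0$.
\item If $x=0$, the least cost over $u>0$ is $1$. Thus $0\le v(0)\le1$, and $v(0)<1$ forces $u_3=0$.
\end{itemize}

\emph{Time 2.} Let $|x|\le1/64$ and $\xi(x)=\E[u_3\,|\,x_2=x]$. The control $u$ costs $20u+\E v(x+uZ_2)$. This exceeds $3/2$ for $u>1/8$ and is less than $3/2$ at $u=0$. Hence $u_2\le1/8$ and $|x_3|\le1/4$.
\begin{itemize}
\item If $x>0$, the only minimizer is $u=0$, because $v(x)=0$ and $v\ge0$ on $[-1/4,1/4]$. Thus $\xi(x)=0$.
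\item If $x=0$, a control $u\in(0,1/8]$ costs $1/2+41u/2$, so it is not optimal. Therefore $u_2=0$ and $v(0)\le1/2$. This gives $\xi(0)=0$.
\item If $x=-y<0$, then $\xi(x)=\Prob(x_3<0)\ge1/2$. Since $v\ge\id_{(-\infty,0)}$ on $[-1/4,1/4]$, the optimal cost is at least $\xi(x)$. Comparison with $u=\sqrt y$ gives
\[
\xi(x)\le20\sqrt y+\frac{1+\sqrt y}{2}+2(y+\sqrt y)\le\frac12+23\sqrt y.
\]
\end{itemize}

\emph{Time 1.} At $x=0$, the control $u=0$ costs $0$, and each $u>1/64$ has positive cost. For $0<u\le1/64$, the bounds on $\xi$ give $1/4\le\E\xi(uZ_1)\le1/4+12\sqrt u$. The cost of $u$ therefore lies between $-1/4+\sqrt u$ and $-1/4+13\sqrt u$. The infimum $-1/4$ is not attained, a contradiction.
\end{proof}
This model satisfies Assumption \ref{assum2} (1)--(4). It therefore also shows that \eqref{eq:jensen} cannot be omitted from Theorem \ref{thm:every}.

\subsection{Singular noise}
Let $x_{t+1}=x_t+u_t\Theta_t$ in $\R^d$, $d\ge2$, where $u_t\in[1,2]$ and the $\Theta_t$ are independent and uniform on the unit sphere. Different controls give mutually singular laws, so setwise continuity fails at every state and every control. Nevertheless, Theorem \ref{thm:exist} applies.

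Write $\mathcal Mf(x)=\sup_{u\in[1,2]}\E|f(x+u\Theta_t)|$. The spherical maximal theorem, due to \citet{Stein76} for $d\ge3$ and \citet{Bourgain86} for $d=2$, gives $\|\mathcal Mf\|_{L^3}\le C\|f\|_{L^3}$ for continuous $f$ with compact support. The bound extends to indicators of open sets by monotone convergence.

Let $B_n$ decrease to a null set. To prove \eqref{eq:max} for $x$ in a fixed ball, we may assume that $B_1$ is bounded. Then there are open sets $O_n\supseteq B_n$ whose measures tend to zero. Hence $\mathcal M\id_{O_n}\to0$ a.e.\ along a subsequence, and \eqref{eq:max} follows by monotonicity. By Lemma \ref{lem:max}, every objective satisfying Assumption \ref{assum} (1) has an $m$-equilibrium.

The conclusion is reversed if the controller chooses the direction and the noise chooses the length. Let $x_{t+1}=x_t+W_t(\cos u_t,\sin u_t)$ in $\R^2$, with $u_t\in[0,\pi]$ and $W_t$ standard normal. By \citet{Nikodym27}, there is a set $B\subseteq(0,1)^2$ of measure one such that each $x\in B$ lies on a line meeting $B$ only at $x$. Passing to a subset, we may take $B$ Borel. For $x\in B$, the function $P_t(B|x,\cdot)$ vanishes at the direction of that line. By polar coordinates, it equals $P_t((0,1)^2|x,u)$ for a.e.\ $u$, and this is bounded below by a positive constant depending on $x$. Thus Assumption \ref{assum} (3) fails, and Theorem \ref{thm:nec} provides an objective with no $m$-equilibrium.

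\appendix
\section{Proof of Lemma \ref{lem:deg}}
We use two facts. The first is essentially the estimate in the Appendix of \citet{BH23}, which follows \citet{FL07}.

\medskip\noindent
\textbf{Fact 1.} \emph{If $W$ has a density $q$, then the density $|s|^{-1}q((\cdot-a)/s)$ of $a+sW$ is $L^1$-continuous in $(a,s)$ on $\{s\ne0\}$.}

This is clear when $q$ is continuous with compact support. Such functions are dense in $L^1$, and each map $q\mapsto|s|^{-1}q((\cdot-a)/s)$ is an isometry of $L^1$. The general case follows.

\medskip
Recall that $z$ is a Lebesgue point of $V$ if $r^{-1}\int_{z-r}^{z+r}|V(y)-V(z)|\,dy\to0$ as $r\downarrow0$. For bounded Borel $V$, almost every $z$ has this property.

\medskip\noindent
\textbf{Fact 2.} \emph{Let $z$ be a Lebesgue point of a bounded Borel function $V$. If $r_k\to0$ and the random variables $Y_k$ have densities $q_k$ converging in $L^1$, then $\E V(z+r_kY_k)\to V(z)$.}

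Given $\varepsilon>0$, choose a bounded function $\tilde q$, supported in some interval $[-M,M]$, with $\|q_k-\tilde q\|_{L^1}\le\varepsilon$ for large $k$. For these $k$,
\[
\E|V(z+r_kY_k)-V(z)|\le2\varepsilon\sup|V|+\|\tilde q\|_\infty\int_{-M}^M|V(z+r_ky)-V(z)|\,dy.
\]
The last integral tends to zero, which proves Fact 2.

\medskip\noindent
\emph{Proof of (1).} A control that is not riskless gives an absolutely continuous law, so (a) implies \eqref{eq:comp}. Fix a bounded Borel function $V$, and apply (a) to a null set containing all points that are not Lebesgue points of $V$. For a.e.\ $x$, condition (b) holds and $\mu(x,a)$ is a Lebesgue point for every riskless $a$. Fix such an $x$, and let $u_k\to a$ in $U_t(x)$.

If $a$ is not riskless, Fact 1 shows that \eqref{eq:PV} is continuous at $a$. If $a$ is riskless, put $z=\mu(x,a)$ and $r_k=\sigma(x,u_k)\to0$. By (b), for large $k$ we have $\mu(x,u_k)=z+r_k\theta_k$ with $|\theta_k|\le\kappa$, where $\theta_k=0$ if $r_k=0$. The next state under $u_k$ is $z+r_k(\theta_k+W_t)$. Every subsequence has a further subsequence along which $\theta_k$ converges. Along it, Facts 1 and 2 give
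\[
\int V(y)\,P_t(dy|x,u_k)\to V(z)=\int V(y)\,P_t(dy|x,a).
\]
Hence the whole sequence converges.

\medskip\noindent
\emph{Proof of (2).} We may assume that $E$ has finite measure. Let $\lambda$ be normalized Lebesgue measure on $E$, let $z(x)=\mu(x,\zeta(x,0))$, and let $\eta_k=2^{-k-3}$ for $k\ge1$. Choose first $s_k\in(0,1/k)$ and then $\delta_k>0$ so small that the Borel set
\[
E_k=\Big\{x\in E:\ |\sigma(x,\zeta(x,s))|\le\frac{\eta_k}{k}|\Delta(x,s)|\text{ for all }s\le s_k,\text{ and }|\Delta(x,s_k)|\ge\delta_k\Big\}
\]
has $\lambda(E_k)\ge1-\eta_k$.

Let $B_k$ be the set of points within distance $\eta_k\delta_k$ of the lattice $\tau_k+\delta_k\mathbb Z$. If $\tau_k$ is uniform on $[0,\delta_k]$, any given point lies in $B_k$ with probability $2\eta_k$. By Fubini's theorem, we can fix $\tau_k$ so that $\lambda\{x:z(x)\in B_k\}\le2\eta_k$. Put
\[
B=\bigcup_kB_k,\qquad E'=\Big\{x\in\bigcap_kE_k:z(x)\notin B\Big\}.
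\]
Then $\lambda(E')\ge1-3\sum_k\eta_k=5/8$.

Let $x\in E'$. By the intermediate value theorem, the image of $[0,s_k]$ under $\Delta(x,\cdot)$ contains $[0,\delta_k]$ or $[-\delta_k,0]$. Hence there is $s\le s_k$ with $|\Delta(x,s)|\le\delta_k$ and $z(x)+\Delta(x,s)\in\tau_k+\delta_k\mathbb Z$. For $u_k=\zeta(x,s)$, the point $\mu(x,u_k)$ lies in the lattice and $|\sigma(x,u_k)|\le\eta_k\delta_k/k$. Therefore
\[
P_t(B|x,u_k)\ge\Prob(|W_t|\le k)\to1.
\]
However, $u_k\to\zeta(x,0)$ and $P_t(B|x,\zeta(x,0))=\id_B(z(x))=0$. Thus \eqref{eq:PV} with $V=\id_B$ is discontinuous for every $x\in E'$.

\medskip\noindent
\emph{Proof of (3).} Weak continuity follows from dominated convergence. Where the kernel is not a Dirac mass, we have $\sigma\ne0$, and Fact 1 gives continuity in total variation. \qed

\end{document}
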